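\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{On Exact Conditions and Sampling Thresholds\\ for Subspace Clustering without Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the observed entries of data from a Union of Subspaces (UoS) fix the clustering, whether or not they fix the subspaces. For generic data and any sampling pattern we give a necessary and sufficient condition. For $L$ subspaces of dimension $d$ in $\R^n$, with $M$ points each and entries observed independently with probability $p$, we find the critical $p$ up to absolute constants, uniformly in all parameters. For fixed $d$ and $L$ we find the sharp threshold for every data matrix in general position: it lies at $np\Pr[\Bin(M,p)\ge d]=\log N+d\log\log N$, where $N=LM$. As a consequence, clustering has a strictly lower threshold than subspace identification and completion when $n$ exceeds $M$ by a constant factor, and does not when $n\le M$. For $n=M^{1+\alpha}$ the gap is a factor $M^{\alpha/(d+1)+o(1)}$.
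\end{abstract}

\section{Introduction}

In this paper we study three tasks for a partially observed matrix whose columns lie in a union of subspaces: clustering the columns, identifying the subspaces, and completing the matrix. Wang, Aeron and Aggarwal \cite{waa} gave sufficient deterministic conditions for two variants of sparse subspace clustering in this setting, and proposed that clustering is the easiest of the three tasks. Their evidence was numerical, together with the example in which all points are observed on the same coordinates. Sufficient conditions for particular algorithms also appear in \cite{tv,cjw,hb}. The sampling theory of \cite{ebn,pn} aims at recovering the subspaces. For instance, \cite{pn} does so from order $dn$ points per subspace with $O(\max\{d,\log n\})$ entries each. Recovering the subspaces requires at least $d$ observations in every row of every cluster, so such results cannot say how much less is needed for the labels alone.

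We answer this question. Theorem \ref{thm:det} characterizes the patterns that determine the clustering of generic data. Our main results concern random sampling. With $K=d+\log N$, Theorem \ref{thm:all} shows that the critical sampling rate is
\begin{equation}\label{eq:pstar}
p^*=\max\left\{\frac Kn,\ \Big(\frac Kn\Big)^{\frac1{d+1}}\Big(\frac dM\Big)^{\frac d{d+1}}\right\}
\end{equation}
up to absolute constants. Theorem \ref{thm:sharp} treats fixed $d$ and $L$ and replaces genericity by an explicit condition on minors. It shows that, with high probability at every sampling rate, the clustering is determined if and only if the pattern passes a simple counting test. It gives a second such test for completion. Corollary \ref{cor:order} then settles the order of the three tasks. In particular, the labels can be determined by a number of entries that is a vanishing fraction of the number of model parameters.

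Several ideas come from earlier work. The matroid of low-rank completion is studied in \cite{sc,ktt}, and Theorem \ref{thm:det} applies their Jacobian method. The closely related question of when a subspace that fits incomplete vectors certifies that they share a subspace was studied in \cite{lie}. Bounding the total growth of rank along a random process is an idea we take from the proof of the rigidity threshold of random graphs \cite{lnpr}. For data that are not generic we use symmetrization \cite{vc} with a count of polynomial patterns, as was done for low-rank prediction in \cite{saj}. It is also known that the short factor of a very tall low-rank matrix can be estimated when the matrix cannot be completed \cite{clv}. That is a statistical guarantee. Here, as in \cite{pn}, we require that no wrong answer be consistent with the observations, and our lower bounds refer to this requirement.

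Section II sets up the problem and Section III describes the counting tests. Section IV states the results, and Section V concludes. The proofs are in the appendices.

\section{Problem set-up}

The columns of $\X\in\R^{n\times N}$ are divided into clusters $C_1,\dots,C_L$, where $L\ge2$, $n>d\ge 1$ and $|C_\ell|>d$. For $j\in C_\ell$,
\begin{equation}\label{eq:model}
X_{tj}=\langle\vu_t^{(\ell)},\va_j\rangle,\qquad \vu_t^{(\ell)},\va_j\in\R^d .
\end{equation}
The matrix $\U^{(\ell)}\in\R^{n\times d}$ has rows $\vu_t^{(\ell)}$ and column space $\mathbb S^{(\ell)}$. ``Almost every $\X$'' refers to Lebesgue measure on the parameters in \eqref{eq:model}. We know $d$ and $L$, and we observe the entries in a pattern $\Omega\subseteq[n]\times[N]$. The set of rows observed in column $j$ is $\Omega_j$. A set of columns is \emph{mixed} if it meets at least two clusters. Partitions are compared up to relabeling, and logarithms are natural.

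\begin{definition}[Fit]
A fit consists of a matrix $\Y$ that agrees with $\X$ on $\Omega$, a partition of $[N]$ into possibly empty parts $D_1,\dots,D_L$, and subspaces $\mathbb T^{(k)}$ of dimension at most $d$, such that the columns of $\Y$ in $D_k$ lie in $\mathbb T^{(k)}$. We say that $\Omega$ \emph{clusters} $\X$ if every fit has the true partition, \emph{identifies} $\X$ if every fit has the true set of subspaces, and \emph{completes} $\X$ if every fit has $\Y=\X$.
\end{definition}

\begin{definition}[General position]
$\X$ is in general position if all its $d\times d$ minors are nonzero, and so are all its $(d+1)\times(d+1)$ minors on mixed sets of columns.
\end{definition}

Each of these minors has at most $d$ columns from any one cluster, so its entries can take arbitrary values under \eqref{eq:model}. Hence almost every $\X$ is in general position. In general position, any $d$ rows of $\U^{(\ell)}$ are linearly independent, and so are any $d$ vectors $\va_j$ from one cluster. No lower bound on angles, incoherence or in-radius is assumed.

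\begin{definition}[Anchor]
Let $A$ be a set of columns and $j\notin A$. A row $t\in\Omega_j$ is an anchor of $j$ to $A$ if it has at least $d$ observed entries in $A$.
\end{definition}

\begin{definition}[Completion rank \cite{sc,ktt}]
For $E\subseteq[n]\times[N]$, let $\rho(E)$ be the maximal rank of the Jacobian of the single-subspace map $(\vu,\va)\mapsto(\langle\vu_t,\va_j\rangle)_{(t,j)\in E}$. For a set $D$ of columns, write $\rho(D)=\rho(\Omega\cap([n]\times D))$.
\end{definition}

The maximal rank is attained at almost every point, so $\rho$ is the rank function of a matroid.

\begin{definition}[Conflict]
The conflict of a set $D$ of columns is $\kappa(D)=\sum_{\ell=1}^L\rho(D\cap C_\ell)-\rho(D)\ge0$.
\end{definition}

\section{Algorithm}

If $\Omega$ clusters $\X$, then any method that returns a fit returns the true clusters. The following two tests examine whether a pattern is adequate for a given clustering. Neither uses the values of the entries.

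\medskip\noindent\textbf{Anchor test:}
\begin{enumerate}
\item For each $k$, mark the rows with at least $d$ observed entries in $C_k$.
\item Pass if, for each $k$, every column outside $C_k$ is observed in at least $d+1$ of the rows marked for $k$.
\end{enumerate}

\noindent\textbf{Row test:} Pass if every row has at least $d$ observed entries in every cluster.

\begin{lemma}\label{lem:nec}
Let $\X$ be in general position.
\begin{enumerate}
\item[(a)] If $\Omega$ clusters $\X$, then it passes the anchor test.
\item[(b)] If $\Omega$ identifies $\X$, then it passes the row test.
\item[(c)] If all $|C_\ell|>Ld$ and $\Omega$ completes $\X$, then it clusters and identifies $\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

The anchor test only guards against moving a single column. We show below that for random patterns it also excludes all the other wrong partitions.

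\section{Analysis of the Sampling Conditions}

\subsection{Deterministic Conditions for Clustering}

\begin{theorem}\label{thm:det}
A pattern $\Omega$ clusters almost every $\X$ if and only if every partition of $[N]$ into at most $L$ parts, other than the true one, has a part $D$ with $\kappa(D)>0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

The quantity $\kappa(D)$ counts the constraints that the observations must satisfy to lie in one subspace, beyond those they satisfy by lying in their own subspaces. One such constraint rules out $D$, however many parameters remain free. This is why clustering can succeed without completion.

\subsection{Deterministic Conditions in Special Scenarios}

\subsubsection{Case 1}
Suppose that all points are observed on the same $m$ coordinates, as in \cite{waa}, and that $\X$ is in general position. Every wrong partition has a mixed part with more than $d$ columns (Lemma \ref{lem:mixed}). If $m>d$, this part contains a fully observed nonzero minor of order $d+1$. If $m\le d$, the anchor test fails. So clustering holds exactly when $m>d$, while identification needs $m=n$.

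\subsubsection{Case 2}
For $d=1$, $\rho$ is the rank function of the cycle matroid of the bipartite graph $\Omega$ \cite{sc,ktt}. Then $\kappa(D)>0$ exactly when some cycle on the columns of $D$ meets two clusters. Given a properly $L$-colored graph, take its vertices as columns and its color classes as clusters. For each edge add two rows, observed only at its endpoints. The condition of Theorem \ref{thm:det} now says that the coloring is unique, which is NP-hard to decide \cite{dailey}. So a simple test cannot be expected to be exact for all patterns.

\subsection{Conditions under Random Sampling}

From now on every cluster has $M$ columns, $N=LM$, and each entry is observed independently with probability $p$. Put
\begin{equation}\label{eq:lambda}
q=\Pr[\Bin(M,p)\ge d],\qquad \lambda=\lambda(p)=npq .
\end{equation}
Thus $\lambda$ is the expected number of anchors of a column to another cluster. The first result allows all parameters to vary.

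\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $M\ge4d$, $K=d+\log N$ and $n\ge K$, and let $p^*$ be given by \eqref{eq:pstar}.
\begin{enumerate}
\item[(a)] If $p\ge Cp^*$, then with probability at least $1-1/N$, $\Omega$ clusters almost every $\X$.
\item[(b)] If $p\le p^*/100$, then with probability at least $1-3/N$, $\Omega$ clusters no $\X$ in general position.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

The number of subspaces enters only through $\log N$, so $\X$ may have full rank. The clusters may have as few as $4d$ points, whatever the ambient dimension. For fixed $d$ and $L$ we can locate the transition exactly.

\begin{theorem}\label{thm:sharp}
Fix $d\ge1$ and $L\ge2$. Let $M\to\infty$ with $n/\log^2M\to\infty$. For each $M$, let $\X$ be any fixed matrix in general position and let $p\in[0,1]$ be arbitrary.
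\begin{enumerate}
\item[(a)] With probability $1-o(1)$, $\Omega$ clusters $\X$ if and only if it passes the anchor test.
\item[(b)] With probability $1-o(1)$, $\Omega$ completes $\X$ if and only if it passes both tests.
\item[(c)] With $\omega=\lambda-\log N-d\log\log N$,
\[
\Pr[\Omega\text{ clusters }\X]\to\begin{cases}1&\text{if }\omega\to+\infty,\\0&\text{if }\omega\to-\infty.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

There is no upper bound on $n$ in this theorem. The proof also shows that, with high probability, passing the anchor test determines the vectors $\va_j$ of each cluster up to a common change of basis. All linear dependencies among the points of a cluster are then known, even if most coordinates are never observed.

\subsection{Relative Hardness of the Three Problems}

Call $p_0$ a \emph{threshold} for a property if, for every fixed $\epsilon>0$, its probability tends to $1$ for $p\ge(1+\epsilon)p_0$ and to $0$ for $p\le(1-\epsilon)p_0$.

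\begin{corollary}\label{cor:order}
In the setting of Theorem \ref{thm:sharp}, the solution $p_{\rm cl}$ of $\lambda(p)=\log N$ is a threshold for clustering, and
\[
p_{\rm cl}\sim\begin{cases}\dfrac{\log M}{n}&\text{if } n/(M\log M)\to0,\\[3mm]
\dfrac1M\Big(\dfrac{d!\,M\log M}{n}\Big)^{1/(d+1)}&\text{if }n/(M\log M)\to\infty.\end{cases}
\]
\begin{enumerate}
\item[(a)] If $n\ge M$ and $\log n=o(M)$, then $(\log n)/M$ is a threshold for both identification and completion.
\item[(b)] If $n\le M$, then $p_{\rm cl}$ is also a threshold for completion. Identification holds with probability $1-o(1)$ as soon as $p\ge(1+\epsilon)(\log n)/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}

For $n\ge(1+\alpha)M$ with fixed $\alpha>0$, clustering is therefore strictly easier than the other two tasks, as proposed in \cite{waa}. For $n=M^{1+\alpha}$ the ratio of the thresholds is $M^{\alpha/(d+1)+o(1)}$. In that case $Np_{\rm cl}\to0$, so all labels are determined while almost every row is still empty. For $n\le M$ there is no such gap. For $M\ge n^{1+\alpha}$ the order reverses, and identification is strictly easier than clustering. The experiments in \cite{waa} have $n=50$ and $M=150$, which suggests that the gap seen there under random sampling is due to the algorithms used.

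\section{Conclusions}

We have given an exact condition for a sampling pattern to determine the clusters of generic UoS data, and we have located the corresponding threshold under random sampling. For fixed $d$ and $L$, whether clustering is easier than identification and completion is decided by comparing the ambient dimension with the cluster size.

These results concern uniqueness for noiseless data. We have not given a polynomial-time method that finds a fit at the threshold. Such a method, and the sharp constant in Theorem \ref{thm:all} when $d$ grows, are left for future work.

\appendices

\section{Prior Results}

\begin{lemma}[Jacobian criterion; see \cite{ktt}]\label{lem:jac}
Real polynomials $f_1,\dots,f_m$ are algebraically independent if and only if their Jacobian has rank $m$ at some point.
\end{lemma}

\begin{lemma}[Talagrand's inequality {\cite[Theorem 7.7.1]{as}}]\label{lem:tal}
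Let $r$ be a matroid rank function, and let $S$ contain each element of the ground set independently. For every integer $b\ge1$,
\[
\Pr[r(S)\le b/2]\,\Pr[r(S)\ge b]\le e^{-b/16}.
\]
\end{lemma}
The cited theorem applies because $r$ is $1$-Lipschitz and the event $r(S)\ge b$ is certified by $b$ elements.

\begin{lemma}[\cite{rbg}]\label{lem:zero}
Let $f_1,\dots,f_m$ be polynomials of degree at most $d$ in $v$ variables. As $x$ ranges over $\R^v$, the set $\{i:f_i(x)=0\}$ takes at most $\binom{md+v}{v}$ values.
\end{lemma}

We use Harris's inequality \cite[Chapter 6]{as}: under a product measure, an increasing event and a decreasing event are nonpositively correlated. We also use the following Chernoff bounds for a sum $Z$ of independent indicators with mean $\mu$:
\begin{align}
\Pr[Z\le(1-\theta)\mu]&\le e^{-\theta^2\mu/2},&\Pr[Z\ge v]&\le(e\mu/v)^v,\label{eq:ch1}\\
\Pr[Z\le i]&\le2^ie^{-\mu/2},&\Pr[Z\le i]&\le\mu^ie^{1-\mu}\quad(\mu\ge1).\label{eq:ch2}
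\end{align}
The bounds \eqref{eq:ch2} follow from $\mathbb E\,x^Z\le e^{-(1-x)\mu}$ with $x=1/2$ and $x=1/\mu$.

\section{Proofs of Lemma \ref{lem:nec} and Theorem \ref{thm:det}: Deterministic Conditions}\label{app:det}

\begin{lemma}\label{lem:mixed}
Every wrong partition into at most $L$ parts has a mixed part of size at least $\min_\ell|C_\ell|$.
\end{lemma}
\begin{proof}
Let $i$ be the number of clusters that contain a nonempty part. If $i=L$, the partition is the true one. Otherwise the remaining $L-i\ge1$ clusters are covered by at most $L-i$ parts, all of them mixed. One of these has the stated size.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nec}]
(a) Suppose that $j\notin C_k$ has at most $d$ anchors to $C_k$. Choose a set $I$ of $d$ rows containing them, and let $\vb$ solve $\U_I^{(k)}\vb=\X_{I,j}$. Consider a row $t\in\Omega_j\setminus I$. Its observed entries in $C_k$ lie in some set $J\subset C_k$ of $d-1$ columns. The $d$ vectors $\vb$ and $\va_i$, $i\in J$, are independent, because multiplying them by $\U_I^{(k)}$ gives a $d\times d$ submatrix of $\X$. So there is $\vw_t$ with $\langle\vw_t,\vb\rangle=X_{tj}$ and $\langle\vw_t,\va_i\rangle=X_{ti}$ for $i\in J$. For all other rows put $\vw_t=\vu_t^{(k)}$. This matches the observations on $C_k\cup\{j\}$ with rank at most $d$, so moving $j$ to $C_k$ gives a wrong fit.

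(b) Suppose that row $t$ has fewer than $d$ observed entries in $C_\ell$. Take a nonzero vector orthogonal to the corresponding $\va_j$, and add any multiple of it to $\vu_t^{(\ell)}$. The observations do not change. The other rows of $\U^{(\ell)}$ have rank $d$, so different multiples give different column spaces. Hence there are fits with a wrong subspace.

(c) Take a fit, so that $\Y=\X$. Each $C_\ell$ has at least $d$ columns in a single part, whose subspace must then be $\mathbb S^{(\ell)}$. By general position, no column outside $C_\ell$ lies in $\mathbb S^{(\ell)}$. So the subspaces of the fit are the $L$ distinct true subspaces, and its partition is the true one.
\end{proof}

We now prove Theorem \ref{thm:det}.

\step{Step 1: sufficiency.}
Let $\kappa(D)>0$. For each $\ell$ choose a matroid basis $E_\ell$ of the observed entries in $D\cap C_\ell$, and put $E=\bigcup_\ell E_\ell$. Then $|E|>\rho(D)\ge\rho(E)$. By Lemma \ref{lem:jac}, some nonzero polynomial $f$ in the entries indexed by $E$ vanishes on all matrices of rank at most $d$.

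Under \eqref{eq:model}, different clusters use disjoint parameters. The Jacobian of the entries in $E$ is thus block diagonal, of rank $|E|$ almost everywhere. By Lemma \ref{lem:jac}, $f(\X)$ is a nonzero polynomial in the parameters. So for almost every $\X$, no fit places $D$ inside one part. There are finitely many sets $D$, and sufficiency follows.

\step{Step 2: necessity.}
Let $D_1,\dots,D_L$ be a wrong partition with all $\kappa(D_k)=0$. Choose $(\U^\circ,\va^\circ)$ at which the single-subspace Jacobian has rank $\rho(E)$ for every $E$. Let $\Theta^\circ=(\U^\circ,\dots,\U^\circ,\va^\circ)$ be the corresponding parameter of \eqref{eq:model}. Let $\Phi_k$ send a parameter $\Theta$ to the observed entries in $D_k$.

The rank of $\Phi_k$ at $\Theta^\circ$ is $\sum_\ell\rho(D_k\cap C_\ell)=\rho(D_k)$. This is its maximal rank, so the rank is constant near $\Theta^\circ$. Hence $\Phi_k$ maps a neighborhood of $\Theta^\circ$ onto a manifold of dimension $\rho(D_k)$. The restriction of $\Phi_k$ to $\{\U^{(1)}=\dots=\U^{(L)}\}$ also has rank $\rho(D_k)$ at $\Theta^\circ$, so its image contains a neighborhood of $\Phi_k(\Theta^\circ)$ in that manifold.

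Thus, for every $\Theta$ near $\Theta^\circ$, the observations in $D_k$ are those of a matrix of rank at most $d$. Intersecting over $k$ gives a nonempty open set of parameters for which the wrong partition belongs to a fit. \hfill$\square$

\section{Proof of Theorem \ref{thm:all}: Threshold for All Parameters}\label{app:all}

We use three properties of $\rho$. Let $\deg_E(t)$ be the number of entries of $E$ in row $t$.
\begin{enumerate}
\item[(P1)] If $\deg_E(t)\le d$, deleting an entry of row $t$ lowers $\rho(E)$ by one. Indeed, the derivatives of these entries with respect to $\vu_t$ are at most $d$ generic vectors $\va_j$, so they take part in no linear dependency. In particular, the entries of a single column are independent.
\item[(P2)] If $E$ lies in $m$ columns, then $\rho(E)\le\sum_t\min\{d,\deg_E(t)\}+dm$. The two terms bound the ranks of the derivatives with respect to $\vu$ and $\va$.
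\item[(P3)] If $E,E'$ are disjoint and $\rho(E\cup E')=\rho(E)+\rho(E')$, the same holds for any subsets of $E$ and $E'$. To see this, extend bases of the subsets to bases of $E$ and $E'$, whose union is independent.
\end{enumerate}
Put $\Lambda=2^{14}K$ and $h=\lfloor M/4\rfloor\ge\max\{d,M/8\}$. Steps 1--4 prove part (a), with $C$ sufficiently large. In Steps 1--3, $A$ and $B$ are fixed disjoint sets of columns, with $B$ nonempty and $A$ numbered $1,\dots,2h$. Let $E_m$ be the set of observed entries in the first $m$ columns of $A$. Let $F_m$ be the set of rows with at least $d$ entries in $E_m$, and put $F=F_h$.

\step{Step 1: many rows can serve as anchors.}
We claim that
\begin{equation}\label{eq:F}
\Pr[\,p|F|<\Lambda\,]\le e^{-\Lambda h}.
\end{equation}
Here $|F|\sim\Bin(n,q_h)$, where $q_h=\Pr[\Bin(h,p)\ge d]$.

If $hp\ge64d$, then \eqref{eq:ch2} gives $1-q_h\le e^{-hp/4}$. Hence $\Pr[|F|<n/2]\le2^ne^{-nhp/8}\le e^{-nhp/16}$. Since $np\ge CK\ge16\Lambda$, this proves \eqref{eq:F}.

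If $hp<64d$, take $d$ disjoint groups of $g=\lfloor h/d\rfloor\ge M/(16d)$ columns, and require one observation in each group. Since $gp<64$ and $1-e^{-x}\ge x/(1+x)$,
\[
q_h\ge(gp/65)^d\ge\big(Mp/(1040d)\big)^d .
\]
By \eqref{eq:pstar}, $npq_h\ge C^{d+1}1040^{-d}K\ge512d\Lambda$. Therefore $nq_h\ge8\Lambda h$, and \eqref{eq:ch1} with $\theta=1/2$ proves \eqref{eq:F}.

\step{Step 2: a bound on the growth of rank.}
For a set $S$ of rows and a column $j$ outside the first $m$, define
\[
r_m(S)=\rho\big(E_m\cup(S\times\{j\})\big)-\rho(E_m).
\]
By symmetry this does not depend on $j$. It is a matroid rank function of $S$, and by submodularity it is nonincreasing in $m$. By (P1),
\[
\rho(E_{m+1})-\rho(E_m)=|\Omega_{m+1}\setminus F_m|+r_m(\Omega_{m+1}\cap F_m).
\]
Sum over $0\le m<2h$. The first terms count the first $d$ observations in each row, so they add up to $\sum_t\min\{d,\deg_{E_{2h}}(t)\}$. By (P2), and since $F\subseteq F_m$ for $m\ge h$, every pattern satisfies
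\begin{equation}\label{eq:budget}
\sum_{m=h}^{2h-1}r_m(\Omega_{m+1}\cap F)\le2dh .
\end{equation}
In particular, at least $h/2$ of these terms are at most $4d$.

\step{Step 3: new columns create conflicts.}
Let $S$ contain each row of $F$ independently with probability $p$, and put $b=\lceil\Lambda/2\rceil\ge8d$. Call $m\ge h$ \emph{saturated} if $\Pr_S[r_m(S)\ge b]\le e^{-\Lambda/64}$. This depends only on the first $m$ columns. If $m$ is not saturated, Lemma \ref{lem:tal} gives $\Pr_S[r_m(S)\le4d]\le e^{-\Lambda/64}$.

Suppose that $2h$ is not saturated. Then no $m\in[h,2h]$ is saturated, so at least $h/2$ indices are both unsaturated and contribute at most $4d$ to \eqref{eq:budget}. Take a union bound over the sets of such indices, and expose the columns in order. This gives
\begin{equation}\label{eq:sat}
\Pr[2h\text{ is not saturated}]\le2^he^{-\Lambda h/128}.
\end{equation}

Now condition on a pattern in $A$ for which $p|F|\ge\Lambda$ and $2h$ is saturated. If $\rho(A\cup B)=\rho(A)+\rho(B)$, then (P1) and (P3) give $r_{2h}(\Omega_j\cap F)=|\Omega_j\cap F|$ for every $j\in B$. These events are independent. Each has probability at most
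\[
\Pr[|S|<\Lambda/2]+\Pr[r_{2h}(S)\ge b]\le2e^{-\Lambda/64}.
\]
Together with \eqref{eq:F} and \eqref{eq:sat}, this yields
\begin{equation}\label{eq:cut}
\Pr[\rho(A\cup B)=\rho(A)+\rho(B)]\le e^{-\Lambda h}+2^he^{-\Lambda h/128}+(2e^{-\Lambda/64})^{|B|}.
\end{equation}

\step{Step 4: all wrong partitions.}
By Lemma \ref{lem:mixed}, every wrong partition has a part that contains a mixed set of exactly $M$ columns. By Step 1 of Appendix \ref{app:det}, it suffices to show that every such set $D$ has $\kappa(D)>0$. Let $s=M-\max_\ell|D\cap C_\ell|\ge1$. There are at most $LM^sN^s\le N^{3s}$ sets with a given value of $s$.

We split $D$ into $A'$ and $B$, each a union of pieces $D\cap C_\ell$, with $|A'|\ge M/2$ and $|B|\ge s/4$. If some piece has size at least $M/2$, take it as $A'$. Otherwise choose $B$ with $M/4\le|B|\le M/2$, either as a single piece or by accumulating pieces smaller than $M/4$. Fix $A\subseteq A'$ of size $2h$.

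If $\kappa(D)=0$, subadditivity gives $\rho(D)=\rho(A')+\rho(B)$, and then (P3) gives $\rho(A\cup B)=\rho(A)+\rho(B)$. Since $h\ge s/8$, \eqref{eq:cut} shows that
\[
\Pr[\kappa(D)=0]\le3e^{-\Lambda s/2048}\le3N^{-8s}.
\]
Finally $\sum_{s\ge1}3N^{-5s}\le1/N$, which proves (a).

\step{Step 5: the lower bound.}
Let $p\le p^*/100$. Our assumptions give $p^*\le1$, so $p\le1/100$. From $q\le\min\{1,(eMp/d)^d\}$ and \eqref{eq:pstar} we obtain $\lambda\le K/100$. Let $f\sim\Bin(n,q)$ count the rows with at least $d$ observations in $C_1$. By \eqref{eq:ch1},
\[
\Pr[pf\ge K/8]\le(8e/100)^{K/(8p)}\le e^{-K}.
\]
Condition on a pattern in $C_1$ with $pf<K/8$. The columns outside $C_1$, at least $N/2$ in number, have independent $\Bin(f,p)$ numbers of anchors to $C_1$. If $d\ge\log N$, each number is at most $d$ with probability at least $3/4\ge N^{-1/2}$, by Markov's inequality. If $d<\log N$, each is zero with probability $(1-p)^f\ge e^{-K/4}\ge N^{-1/2}$. So the anchor test is passed with probability at most $e^{-K}+e^{-\sqrt N/2}\le3/N$. Lemma \ref{lem:nec}(a) completes the proof. \hfill$\square$

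\section{Proof of Theorem \ref{thm:sharp}: Sharp Threshold}\label{app:sharp}

In this appendix constants depend only on $d$ and $L$, and ``with high probability'' means with probability $1-o(1)$. Write $x=Mp$. For some $c>0$,
\begin{equation}\label{eq:q}
c\min\{x,1\}^d\le q\le\min\{x,1\}^d .
\end{equation}
We also have
\begin{equation}\label{eq:remove}
\Pr[\Bin(M-s,p)\ge d]\ge(1-ds/M)\,q .
\end{equation}
Indeed, given at least $d$ successes in $M$ trials, a uniformly chosen set of $d$ successes is a uniform $d$-subset of the trials. It avoids $s$ given trials with probability at least $1-ds/M$.

\step{Step 1: the threshold of the anchor test.}
A column has $\Bin(n,pq)$ anchors to any other cluster. By \eqref{eq:ch2}, the test fails with probability at most $NL\lambda^de^{1-\lambda}$, which tends to zero if $\omega\to+\infty$.

Suppose that $\omega\to-\infty$. Passing the test is an increasing event, so we may raise $p$ and assume that $\lambda\sim\log N$, still with $\omega\to-\infty$. Then $\lambda p\to0$. This is clear if $x\le1$, and otherwise \eqref{eq:q} gives $p=O(\lambda/n)$.

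Let $f$ count the rows with at least $d$ observations in $C_1$. The variable $pf$ has mean $\lambda$ and variance
\[
\lambda p(1-q)\le\lambda p\,2^de^{-x/2}=O(\lambda/M).
\]
So $|pf-\lambda|\le1$ with high probability. Given such a pattern in $C_1$, each of the other $N-M$ columns independently has exactly $d$ anchors to $C_1$ with probability
\[
\binom fdp^d(1-p)^{f-d}\ge c'\lambda^de^{-\lambda}\ge c''e^{-\omega}/N .
\]
Thus the test fails with high probability.

It follows that (c) is a consequence of (a). By Lemma \ref{lem:nec}, the ``only if'' parts of (a) and (b) hold for every pattern, and so (a) and (b) hold when $\omega\to-\infty$. By passing to subsequences, we may assume from now on that $\omega$ is bounded below. In particular, $\lambda\ge\log N$ for large $M$.

\step{Step 2: every fit has small error.}
A \emph{hypothesis} $H$ is a partition $D_1,\dots,D_L$ together with vectors $\vb_1,\dots,\vb_N\in\R^d$. A \emph{check} is a pair $(t,J)$, where $t$ is a row and $J$ is a set of $d+1$ columns. Let $\mathbf B_J$ be the $d\times(d+1)$ matrix with columns $\vb_j$, $j\in J$. We say that $H$ \emph{fails} the check if $J$ lies in one part and $\X_{t,J}$ is not in the row space of $\mathbf B_J$. Let $\mathrm{err}(H)$ be the fraction of all checks that $H$ fails.

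Every fit can be written as $Y_{tj}=\langle\vw_t^{(k)},\vb_j\rangle$ for $j\in D_k$. The resulting hypothesis fails no fully observed check. We claim that for each fixed $\delta>0$, with high probability every hypothesis with this property has $\mathrm{err}(H)<\delta$.

Put $g=\lceil x\rceil$. We may couple $\Omega$ so that it contains $g$ independent patterns of rate $p/g$. Regard each row of each of these patterns as a trial. A trial produces the check $(t,J)$ if its row is $t$ and its observed set is a set $J$ of exactly $d+1$ columns. The $ng$ trials are independent, and given that a check is produced, $J$ is uniform. Since $p/g\le1/M$, the expected number of checks is
\[
Q=ng\Pr[\Bin(N,p/g)=d+1]\ge c_1ng(x/g)^{d+1}\ge c_2M\lambda .
\]
The last inequality uses \eqref{eq:q} if $x\le1$, and $x/g\ge1/2$ otherwise. Hence $Q/N\to\infty$. A fixed $H$ fails $Q\cdot\mathrm{err}(H)$ of the produced checks in expectation.

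Let $\mathcal B$ be the event that some $H$ with $\mathrm{err}(H)\ge\delta$ fails none of the produced checks. Draw an independent second copy of all trials. On $\mathcal B$, fix such an $H$. By \eqref{eq:ch1}, it fails at least $\delta Q/2$ checks of the second copy with probability at least $1/2$. Also, with high probability the two copies contain at most $4Q$ checks in total.

Condition on the two copies, assume that they contain at most $4Q$ checks, and swap the two outcomes of each trial independently with probability $1/2$. The swaps preserve the joint distribution. A given set of at least $\delta Q/2$ checks ends up entirely in the second copy with probability at most $2^{-\delta Q/2}$.

We now count the sets of these checks that can be the failure set of a hypothesis. Given the partition, failure at $(t,J)$ is decided by which minors vanish in the matrix obtained by appending the row $\X_{t,J}$ to $\mathbf B_J$. These are at most $4^{d+1}$ polynomials of degree at most $d$ in the $dN$ coordinates of the $\vb_j$. By Lemma \ref{lem:zero}, the number of failure sets is at most
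\[
L^N\big(e(1+4^{d+2}Q/N)\big)^{dN}=e^{o(Q)} .
\]
Therefore $\frac12\Pr[\mathcal B]\le e^{o(Q)}2^{-\delta Q/2}+o(1)=o(1)$, which proves the claim.

\step{Step 3: every fit is correct on most columns.}
Put $\gamma=1/(200d)$ and $\eta=\gamma/(2L)$. Consider a fit with $\mathrm{err}(H)<\delta$, and a part $D$ with $|D|\ge\eta M$. Call a $(d+1)$-set $J\subseteq D$ \emph{good} if at least $d+1$ of the checks $(t,J)$ are not failed. Any other $(d+1)$-subset of $D$ accounts for at least $n/2$ failures. For a sufficiently small constant $\delta$, the number of such subsets is thus at most
\[
2\delta\binom N{d+1}\le\eta\binom{|D|}{d+1}.
\]

If $J$ is good, then $d+1$ rows of $\X$, restricted to $J$, lie in the row space of $\mathbf B_J$. Their determinant vanishes, so $J$ lies in one cluster by general position. These rows have rank $d$, so they span both the row space of $\mathbf B_J$ and that of $[\va_j]_{j\in J}$. Hence $\vb_j=\mathbf G_J\va_j$ for all $j\in J$, with $\mathbf G_J$ invertible.

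By averaging, there is a $d$-set $J_0\subset D$ such that $J_0\cup\{j\}$ is good for all but an $\eta$ fraction of $j\in D\setminus J_0$. The cluster and the matrix $\mathbf G_J$ are determined by $J_0$. So all but $\eta|D|$ columns of $D$ lie in one cluster and satisfy $\vb_j=\mathbf G\va_j$ for one invertible $\mathbf G$.

The exceptional columns of all parts, together with the parts smaller than $\eta M$, number at most $2\eta N=\gamma M<M$. Every cluster is therefore the main cluster of some part, and this matches the $L$ parts with the $L$ clusters. Relabel the parts accordingly, and change basis in each so that $\mathbf G$ is the identity. Call $j\in C_\ell$ \emph{right} if $j\in D_\ell$ and $\vb_j=\va_j$. Let $R$ be the set of the other columns. We have shown that with high probability every fit has $|R|\le\gamma M$.

\step{Step 4: the remaining columns have few anchors.}
For $j\in R$ let $k(j)$ be the index of its part. If row $t$ has at least $d$ observations in $C_k\setminus R$, they force
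\begin{equation}\label{eq:pinned}
\vw_t^{(k)}=\vu_t^{(k)}.
\end{equation}
So every anchor $t$ of $j$ to $C_{k(j)}\setminus R$ satisfies $X_{tj}=\langle\vu_t^{(k(j))},\vb_j\rangle$. If $j\notin C_{k(j)}$, then $d+1$ such anchors would give a vanishing mixed minor, on column $j$ and $d$ columns of $C_{k(j)}$. If $j\in C_{k(j)}$, then $d$ such anchors would give $\vb_j=\va_j$, so that $j$ would be right. Both are impossible.

Put $d_j=d-1$ if $j\in C_{k(j)}$, and $d_j=d$ otherwise. Call a set $R$ with a map $k:R\to[L]$ \emph{loose} if $1\le|R|\le\gamma M$ and each $j\in R$ has at most $d_j$ anchors to $C_{k(j)}\setminus R$. This is a property of the pattern alone. With high probability, every fit with $R\ne\emptyset$ yields a loose pair $(R,k)$.

\step{Step 5: there are no large loose pairs.}
For $|R|\le\gamma M$, let $\mathcal E_R$ be the event that, for every $\ell$, at least $0.99nq$ rows have $d$ or more observations in $C_\ell\setminus R$. We first show that with high probability all these events hold.

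Let $x_0$ be a large constant. If $x\le x_0$, then $nq\ge\lambda M/x_0$. By \eqref{eq:remove}, the expected number of such rows is at least $0.995nq$, so \eqref{eq:ch1} gives $\Pr[\mathcal E_R^c]\le Le^{-c_3\lambda M}$. If $x>x_0$, then by \eqref{eq:ch2} a row has fewer than $d$ observations in $C_\ell\setminus R$ with probability at most $2^de^{-x/4}$. Hence
\[
\Pr[\mathcal E_R^c]\le L\,2^n(2^de^{-x/4})^{n/100}\le Le^{-nx/800}\le Le^{-\lambda M/800}.
\]
As $\lambda\to\infty$, both bounds survive a union over the at most $2^N$ sets $R$.

Fix $(R,k)$ with $|R|=s$, and condition on a pattern outside $R$ that satisfies $\mathcal E_R$. The anchor counts of the columns in $R$ are independent binomials with means at least $0.99\lambda$. By \eqref{eq:ch2}, for large $M$,
\begin{equation}\label{eq:loose}
\Pr[(R,k)\text{ is loose}\mid\text{pattern outside }R]\le e^{-0.98\lambda s}.
\end{equation}
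There are at most $(eNL/s)^s$ pairs of size $s$. If $\lambda\ge2\log N$, summing \eqref{eq:loose} shows that with high probability there is no loose pair. If $\log N\le\lambda\le2\log N$, the pairs of size $s$ contribute at most $(eLN^{0.02}/s)^s$. So with high probability there is none with $s\ge M^{1/12}$.

\step{Step 6: small loose pairs are detected by the anchor test.}
It remains to treat $\log N\le\lambda\le2\log N$ and $s<M^{1/12}$. Fix $(R,k)$. Suppose that row $t$ has $r$ observations in $R$. Put $Z_t=r$ if $r\ge2$ and, for some $\ell$, the row has between $d+1-r$ and $d-1$ observations in $C_\ell\setminus R$. Otherwise put $Z_t=0$.

If $t$ is an anchor of $j\in R$ to $C_{k(j)}\setminus\{j\}$ but not to $C_{k(j)}\setminus R$, then $Z_t=r$, and this count includes the entry $(t,j)$. So if every $j\in R$ loses an anchor in this way, then $\sum_tZ_t\ge s$.

Put $y=M^{1/4}$ and $z=sy/M\le M^{-2/3}$. Since $\binom srp^ry^r\le(zx)^r/r!$,
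\[
\mathbb E\,y^{Z_t}-1\le L\sum_{r\ge2}\frac{(zx)^r}{r!}\min\big\{x^{\max\{d+1-r,\,0\}},\ 2^de^{-x/4}\big\}.
\]
If $x\le1$, the right side is $O(z^2x^{d+1})$, and $nx^{d+1}=O(M\lambda)$ by \eqref{eq:q}. If $x>1$, it is $O(z^2)$, because $\sum_{r\ge2}(zx)^r/r!\le(4z)^2e^{x/4}$; in this case $n=O(M\lambda)$ by \eqref{eq:q}. In both cases $n(\mathbb E\,y^{Z_t}-1)=O(M\lambda z^2)=o(1)$. The rows are independent, so Markov's inequality gives
\[
\Pr\Big[\sum_tZ_t\ge s\Big]\le2M^{-s/4}.
\]

Given the pattern outside $R$, this event is increasing in the entries of $R$, whereas looseness is decreasing. By Harris's inequality and \eqref{eq:loose}, the two occur together with $\mathcal E_R$ with probability at most $2M^{-s/4}N^{-0.98s}$. Summing over all pairs gives at most
\[
2\sum_{s\ge1}\big(eLN^{0.02}M^{-1/4}\big)^s=o(1).
\]
Thus, with high probability, every loose pair contains a column $j$ that loses no anchor. This column has at most $d_j$ anchors to $C_{k(j)}\setminus\{j\}$.

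By \eqref{eq:remove}, the number of anchors of a column to the rest of its own cluster is binomial with mean $\lambda-o(1)$. Since $\omega$ is bounded below, \eqref{eq:ch2} shows that the probability that some column has at most $d-1$ of them is
\[
O(N\lambda^{d-1}e^{-\lambda})=O(1/\log N).
\]
So with high probability the column $j$ found above is not in $C_{k(j)}$. It has at most $d$ anchors to that cluster, and the anchor test fails.

\step{Step 7: conclusion.}
By Steps 2--6, with high probability the following holds: if the anchor test is passed, then every fit has $R=\emptyset$. Every fit then has the true partition, which proves (a). If the row test is passed as well, then \eqref{eq:pinned} holds for all $t$ and $k$, so $\Y=\X$. This proves (b). \hfill$\square$

\section{Proof of Corollary \ref{cor:order}: Relative Hardness}\label{app:order}

Since $q$ increases with $p$, we have $\lambda(\theta p)\ge\theta\lambda(p)$ for $\theta\ge1$. So Theorem \ref{thm:sharp}(c) shows that $p_{\rm cl}$ is a threshold. If $n=o(M\log M)$, then $Mp_{\rm cl}\ge M(\log N)/n\to\infty$, and $q\to1$. If $n/(M\log M)\to\infty$, then $Mp_{\rm cl}\to0$ by \eqref{eq:q}, and $q\sim(Mp_{\rm cl})^d/d!$. This gives the two formulas.

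The row test asks that $nL$ independent $\Bin(M,p)$ variables all be at least $d$. For $\log n=o(M)$ its threshold is $(\log n)/M$. Above this value use \eqref{eq:ch2}; below it use $(1-p)^M=e^{-(1+o(1))Mp}$. By Theorem \ref{thm:sharp}(b), the threshold for completion is $\max\{p_{\rm cl},(\log n)/M\}$.

(a) The value $p_{\rm cl}$ decreases with $n$, so for $n\ge M$ it is at most $(1+o(1))(\log M)/M$. The maximum is then asymptotic to $(\log n)/M$. By Lemma \ref{lem:nec}, identification follows from completion and implies the row test, so it has the same threshold.

(b) For $n\le M$ we have $p_{\rm cl}\ge(\log M)/n\ge(\log n)/M$, so the maximum is $p_{\rm cl}$. Finally, keep only $n$ columns of each cluster. By (a), this submatrix is identified with high probability when $p\ge(1+\epsilon)(\log n)/n$. Every fit of $\X$ restricts to a fit of the submatrix with the same subspaces, so $\X$ is identified too. \hfill$\square$

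\end{document}
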